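# Tight Bounds for Database Layout with Multi-Object Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an efficient algorithm can gain from knowing the query workload when it assigns database objects to $m$ parallel disks. We extend the transfer-and-seek model of Aggarwal, Feder, Motwani, Panigrahy and Zhu from two-object queries to queries of any width. Let $\gamma$ be the largest ratio of seek cost to transfer cost. Ignoring seeks gives a $(1+\gamma)$-approximation, and we prove that this is exactly optimal for every $\gamma$: for large $m$, no constant-factor improvement is possible unless P = NP. If objects cannot be split, the disks are identical and uncapacitated, and $\gamma=0$, we prove that the best ratio is $\max\{k:k!\le m\}\pm O(1)$. Random hashing is therefore optimal, up to an additive constant, for declustering and for minimizing the average makespan over scenarios. Finally, we find the width at which the workload stops being useful. For large $m$, a large width bound $d$, and identical disks with a constant fraction of free space, we achieve the ratio
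$$(1+o(1))\,(1+\gamma)\min\Big\{1,\ \frac{d\ln d}{2\ln\min\{m,1+\gamma\}}\Big\}.$$
This is optimal, including the constant, under the Unique Games Conjecture.

## 1 Introduction

A disk array is fast when a query keeps all of its disks busy with sequential reads. The *layout* of a database, that is, the assignment of its tables and indexes to disks, decides how close each query comes to this ideal. Two standard layouts ignore the workload. *Full striping* spreads every object over all disks, and pays for seeks between objects that are read together. *Hashing* sends every object to one random disk, and pays for imbalance. A layout tool is given the workload and tries to beat both.

Agrawal, Chaudhuri, Das and Narasayya [2] built such a tool, and Aggarwal, Feder, Motwani, Panigrahy and Zhu [1] analyzed the underlying problem. For queries that access two objects, they gave a $(1+\gamma/2)$-approximation and proved hardness within $\rho\gamma$ for some constant $\rho>0$. They suggested replacing wider queries by sets of two-object queries. This leaves open whether any efficient tool can guarantee an improvement over layouts that ignore the workload. It also leaves out the effect of width. A star join reads many objects at once, and its access time is a single maximum over the disks rather than a sum over pairs.

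Following [1], we call the objects *files*. When two files share a disk, the seek time in [1] is proportional to the smaller piece, because the head has to leave the larger piece to visit it. We extend this estimate by charging every piece except the largest. Other estimates are conceivable when three or more files share a disk. Our results for $\gamma>0$ refer to this one.

**Definition 1.** [Multi-Object Database Layout Problem]

INPUT: *Files $i$ with sizes $r_i>0$. Disks $j=1,\dots,m$ with transfer time $\alpha_j$ per block, seek rate $\beta_j$ and capacity $L_j$. A list of queries $q$, each a set of files, with frequencies $\phi(q)$ summing to 1. The* width *is the largest size of a query.*

OBJECTIVE: *Choose $r_{ij}\ge0$ with $\sum_j r_{ij}=r_i$ and $\sum_i r_{ij}\le L_j$ so as to minimize the cost $\sum_q\phi(q)P(q)$, where*
$$P(q)=\max_j\,[\alpha_jT_j(q)+\beta_jS_j(q)],\qquad T_j(q)=\sum_{i\in q}r_{ij},\qquad S_j(q)=T_j(q)-\max_{i\in q}r_{ij}.$$

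For width 2 this is the problem of [1]. Put $\gamma=\max_j\beta_j/\alpha_j$. On identical disks we take $\alpha_j=1$ and $\beta_j=\gamma$, and write $T=\max_jT_j$ and $S=\max_jS_j$. Then
$$\max\{T,\ (1+\gamma)S\}\le P\le(1+\gamma)T.\tag{1}$$

Our first result is that the approximation threshold of this problem is exactly $1+\gamma$, for every $\gamma$. The linear program of [1] attains this ratio, and on identical disks so does full striping. We show that it is NP-hard to distinguish two kinds of workloads. In the first, some layout serves every query with no seeks and almost perfect balance. In the second, no layout is noticeably better than full striping.

Our second result concerns *integral* assignments, which place each file on one disk. For $\gamma=0$ this is the declustering problem for a given workload [20]. It is also the problem of minimizing the average makespan over explicit scenarios [11]. Let
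$$K(m)=\max\{k:k!\le m\}\sim\frac{\ln m}{\ln\ln m}.$$
On identical disks of unlimited capacity, hashing has ratio at most $(1+\gamma)(K(m)+1)$. We prove that $(1+\gamma)(K(m)-O(1))$ is NP-hard for every large fixed $m$. Both results use the same reduction, and neither needs the Unique Games Conjecture.

Our third result gives the dependence on the width bound $d$. Define
$$\kappa=\min\{m,1+\gamma\},\qquad R(d,m,\gamma)=(1+\gamma)\min\Big\{1,\frac{d\ln d}{2\ln\kappa}\Big\},$$
where the minimum is 1 if $\kappa=1$. For large $d$ and $m$, and identical disks with a constant fraction of free space, we give a randomized algorithm with ratio $(1+o(1))R$. We prove that $(1-o(1))R$ is NP-hard under the Unique Games Conjecture [17], a proof of which appears in a recent preprint [23]. So for $m>\gamma\to\infty$, the workload stops helping at width $(2+o(1))\ln\gamma/\ln\ln\gamma$. We do not determine the threshold for small widths such as $d=2$.

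Section 2 proves a lemma on collisions of independent accesses. Section 3 gives the main reduction and the threshold $1+\gamma$. Section 4 treats integral assignments. Section 5 presents the algorithm for narrow queries, and Section 6 the matching lower bound. Section 7 discusses related work and the origins of our techniques.

## 2 A Collision Lemma for Independent Accesses

In this section we show that independent accesses overload some disk, even when they are not uniform and each one touches several disks. We use the following comparison. If $\psi$ is convex and $Y$ is a nonnegative integer random variable with mean $p\le1$, then
$$\mathbf E\,\psi(Y)\ge(1-p)\psi(0)+p\,\psi(1).\tag{2}$$
This holds because $\psi(y)\ge\psi(0)+y(\psi(1)-\psi(0))$ for all integers $y\ge0$.

**Lemma 1.** *Let $s\ge3$ be an integer, $z\ge1$ and $0<\lambda\le1$. Let $Y_1,\dots,Y_n$ be independent random vectors of $m$ nonnegative integers, each with coordinate sum at most $z$, and let $N=\sum_bY_b$. Suppose that $\mathbf EY_{bj}\le\lambda/s^2$ and $\mathbf EN_j\le s^2$ for all $b,j$, and that $\sum_j\mathbf EN_j\ge\lambda m$. Then*
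$$\Pr\big[\max_jN_j<s\big]\le\frac{216\,z^2s^6\,s!}{\lambda^{s+1}m}.$$

*Proof.* At least $\lambda m/s^3$ indices $j$ have $\mathbf EN_j\ge\lambda(1-1/s)$. Fix one, and choose $0\le p_b\le\mathbf EY_{bj}$ with $\sum_bp_b=\lambda(1-1/s)$. Let $B$ be a sum of independent Bernoulli variables with means $p_b$.

We have $\prod_b(1-p_b)\ge4^{-\sum_b p_b}\ge1/4$. The sum of $p_{b_1}\cdots p_{b_s}$ over ordered tuples of distinct indices is at least
$$\Big(\sum_bp_b-s\max_bp_b\Big)^s\ge\lambda^s(1-2/s)^s\ge\lambda^s/27.$$
Hence $\Pr[B=s]\ge\lambda^s/(108\,s!)$.

Let $\psi(x)=\max\{0,x-s+1\}$. Applying (2) to one summand at a time, and using that $\psi$ is nondecreasing, we get $\mathbf E\psi(N_j)\ge\mathbf E\psi(B)\ge\Pr[B=s]$.

Now reveal $Y_{1j},Y_{2j},\dots$ in order. When the partial sum first reaches $s$, it is at most $s-1+z$, and the remaining terms have expected sum at most $s^2$. Thus $\mathbf E\psi(N_j)\le(z+s^2)\Pr[N_j\ge s]$, and so
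$$\Pr[N_j\ge s]\ge\frac{\lambda^s}{216\,zs^2\,s!}.$$

Let $\Phi$ be the number of indices $j$ with $N_j\ge s$. We have shown that $\mathbf E\Phi\ge\lambda^{s+1}m/(216\,zs^5s!)$. Let $\Phi_b$ be the same count with $Y_b$ omitted. Then $0\le\Phi-\Phi_b\le z$. Also $\sum_b(\Phi-\Phi_b)\le s\Phi$, since an index to which more than $s$ vectors contribute is never lost. The Efron–Stein inequality [6] gives
$$\operatorname{Var}\Phi\le\sum_b\mathbf E(\Phi-\Phi_b)^2\le zs\,\mathbf E\Phi .$$
By Chebyshev's inequality, $\Pr[\Phi=0]\le zs/\mathbf E\Phi$. □

## 3 The Threshold for Combined Transfer and Seek Time

We start from the result of Petrank [24]. For some $\rho>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a $\rho$ fraction of the edges monochromatic. We call the latter graphs *far*.

Given a graph and an integer $\ell$, consider the following game. Choose a tuple $v$ of $\ell$ independent uniform edges. Choose a random endpoint of each, and call the tuple of endpoints $w$. A label of $v$ is a proper 3-coloring of each of its edges separately, so $v$ has $6^\ell$ labels. A label of $w$ is an element of $\{1,2,3\}^\ell$. Restriction to the chosen endpoints is a $2^\ell$-to-1 map $\pi_{vw}$ on labels. A labeling wins if $\pi_{vw}$ maps the label of $v$ to that of $w$.

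For a far graph and $\ell=1$, every labeling wins with probability at most $1-\rho/2$. By the parallel repetition theorem [26], for general $\ell$ it wins with probability at most $2^{-c\ell}$, where $c>0$ is an absolute constant.

**The instance.** There are $m\ge6^\ell$ identical disks of unlimited capacity. Let $M=\lfloor m/6^\ell\rfloor$. There is a unit file $(v,a,h)$ for each $v$, each label $a$ of $v$, and each $h\in[M]$. A *slot* is a pair $(b,h)\in\{1,2,3\}^\ell\times[M]$.

A random query is drawn as follows. Choose $w$ as in the game. For each slot $(b,h)$ independently, choose $v$ from its conditional distribution given $w$, and add the *bundle*
$$\{(v,a,h):\pi_{vw}(a)=b\}.$$
The bundles are disjoint, so every query has $d=6^\ell M$ files, where $m-6^\ell<d\le m$. The frequency of a query is its probability. For fixed $\ell$ and $m$, the instance has polynomial size.

**Lemma 2.** *If the graph is 3-colorable, some integral assignment has $P(q)=1$ for every query.*

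*Proof.* Fix a proper coloring. For each $g\in\mathrm{Sym}(3)^\ell$, permuting its colors by $g_t$ in coordinate $t$ gives a labeling that always wins. Each label $a$ of $v$ arises from exactly one $g$. Place $(v,a,h)$ on a disk named $(g,h)$.

Consider a file of a query that lies on disk $(g,h)$. It belongs to the slot $(b,h)$, where $b$ is the label of $w$ under $g$. This slot determines $v$, and then $g$ determines $a$. So each disk holds at most one file of the query. □

For far graphs we prove a statement that applies to both fractional and integral assignments. Suppose that each file is *marked* on at most $u$ disks, where $u\ge1$. Let $N_j$ be the number of files of a random query that are marked on disk $j$.

**Lemma 3.** *Let the graph be far, let $s\ge3$ be an integer, let $0<\lambda\le1$, and put $z=2^\ell u$. Suppose that*
$$2^{-c\ell}\le\frac{\lambda^3}{32s^{13}}\qquad\text{and}\qquad m\ge\frac{1296\,z^2s^7\,s!}{\lambda^{s+1}}.\tag{3}$$
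*Let $p$ be the probability over $w$ that $\mathbf E[\sum_jN_j\mid w]\ge\lambda m$. Then $\mathbf E\max_jN_j\ge(s-1)p-2$.*

*Proof.* We may assume that $\mathbf E\max_jN_j\le s$. Call $w$ *regular* if $\mathbf E[N_j\mid w]\le s^2$ for all $j$. By Markov's inequality, $w$ is regular with probability at least $1-1/s$.

For a slot $\sigma$, let $Y_{\sigma j}$ count the files of its bundle that are marked on $j$. Given $w$, the vectors $Y_\sigma$ are independent and have coordinate sums at most $z$. Put
$$p_{\sigma j}=\Pr[Y_{\sigma j}\ge1\mid w],\qquad\theta=\lambda/(2s^3).$$
For regular $w$, call $\sigma$ *popular on $j$* if $p_{\sigma j}>\theta$. At most $s^2/\theta$ slots are popular on $j$. Let $U_j(w)$ be the sum of $p_{\sigma j}$ over these slots, and let $U_j(w)=0$ if $w$ is not regular.

We first show that popular slots carry little weight. Fix $j$, and let $\mathrm{List}(v)$ be the set of pairs $(a,h)$ such that $(v,a,h)$ is marked on $j$. Label $v$ from a random member of $\mathrm{List}(v)$, and label $w$ from a random popular slot. Use any label if the set is empty.

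For regular $w$ we have $\mathbf E[\,|\mathrm{List}(v)|\mid w]=\mathbf E[N_j\mid w]\le s^2$. So the list has more than $2s^2/\theta$ members with probability at most $\theta/2$. Hence, for a popular slot $\sigma=(b,h)$, the following holds with probability at least $p_{\sigma j}/2$: the list has at most $2s^2/\theta$ members and contains some $(a,h)$ with $\pi_{vw}(a)=b$. The labeling therefore wins with probability at least
$$\frac{\theta}{s^2}\cdot\frac{\theta}{2s^2}\cdot\frac{\mathbf EU_j}{2}=\frac{\lambda^2}{16s^{10}}\,\mathbf EU_j .$$
By (3), $\mathbf EU_j\le\lambda/(2s^3)$. Thus $\sum_jU_j(w)\le\lambda m/(2s^2)$ with probability at least $1-1/s$.

Now fix a regular $w$ that satisfies this bound and has $\mathbf E[\sum_jN_j\mid w]\ge\lambda m$. Such $w$ have total probability at least $p-2/s$. We claim that, given $w$, we have $\max_jN_j\ge s$ with probability at least $1-1/s$. The lemma follows, since $(s-1)(p-2/s)\ge(s-1)p-2$.

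If $\sum_\sigma\Pr[\max_jY_{\sigma j}\ge s]\ge s$, then independence gives probability at least $1-e^{-s}$, and the claim holds. Otherwise, replace $Y_{\sigma j}$ by zero whenever it is at least $s$ or $\sigma$ is popular on $j$. This lowers the expected total by at most
$$zs+s\sum_jU_j(w)\le\lambda m/s .$$
Each remaining entry has mean at most $s\theta$. So Lemma 1 applies with $\lambda(1-1/s)$ in place of $\lambda$. Since $(1-1/s)^{s+1}\ge1/6$, the second condition in (3) makes its failure probability at most $1/s$. □

**Theorem 1.** *The Multi-Object Database Layout Problem has a polynomial-time $(1+\gamma)$-approximation. Conversely, for every $\varepsilon>0$, every sufficiently large fixed $m$ and every $\gamma\ge0$, it is NP-hard to distinguish optimal cost at most 1 from optimal cost at least $(1-\varepsilon)(1+\gamma)$. The hardness holds for unit files, width at most $m$, and identical disks of unlimited capacity.*

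*Proof.* The algorithm is that of [1]. Minimize $\sum_q\phi(q)t_q$ over feasible assignments, subject to $t_q\ge\alpha_jT_j(q)$ for all $q$ and $j$. This linear program is a lower bound on the optimum, and its solution has $P(q)\le(1+\gamma)t_q$.

For the hardness, let $\varepsilon<1$, and take $\lambda=\varepsilon$, $u=1/\varepsilon$ and $s=\lceil4/\varepsilon^2\rceil+1$. Choose $\ell$, and then any $m$, so that (3) holds and $6^\ell\le\varepsilon m$. By Lemma 2 and (1), it suffices to show that for a far graph every assignment has $\mathbf ES\ge1-4\varepsilon$. We then rescale $\varepsilon$.

We may assume that $\mathbf ES\le1$. Mark file $i$ on disk $j$ if $r_{ij}\ge\varepsilon$. Then $S\ge\varepsilon(\max_jN_j-1)$, so $\mathbf E\max_jN_j\le1+1/\varepsilon$. Lemma 3 gives
$$p\le\frac{3+1/\varepsilon}{s-1}\le\varepsilon .$$

Every piece has size at most 1, so the marked pieces of a query have expected total size at most $\varepsilon m+pd\le2\varepsilon m$. The unmarked pieces thus have expected total size at least $(1-3\varepsilon)m$.

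On each disk, the largest piece is either marked or smaller than $\varepsilon$. Hence $S_j$ is at least the total size of the unmarked pieces on $j$, minus $\varepsilon$. Averaging over $j$ gives $\mathbf ES\ge1-4\varepsilon$. □

## 4 The Threshold for Integral Assignments

Next we require each file to lie on a single disk. Lemma 3 loses only a polynomial in $s$ beside the factor $s!$. This is what allows a bound that is tight up to an additive constant.

**Theorem 2.** *Consider integral assignments to $m$ identical disks of unlimited capacity. Hashing has expected approximation ratio at most $(1+\gamma)(K(m)+1)$. There is an absolute constant $C$ such that, for every sufficiently large fixed $m$ and every $\gamma\ge0$, it is NP-hard to distinguish optimal cost 1 from optimal cost at least $(1+\gamma)(K(m)-C)$, even for unit files.*

*Proof.* Write $K=K(m)$. The upper bound is the usual balls-in-bins estimate. Fix a query, and scale the sizes so that $\max\{\max_{i\in q}r_i,\ \sum_{i\in q}r_i/m\}=1$. Every integral assignment then has $P(q)\ge1$.

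Under hashing, $T_j$ is a sum of independent $[0,1]$-valued variables whose means add up to at most 1. Replacing each by a Bernoulli variable of the same mean cannot decrease the expectation of a convex function of the sum. By (2), neither can replacing the Bernoulli variables by Poisson variables. So, with $\Pi$ Poisson of mean 1,
$$\mathbf ET\le K+m\,\mathbf E\max\{0,\Pi-K\}=K+\frac me\sum_{i\ge1}\frac i{(K+i)!}\le K+\frac m{(K+1)!}\le K+1.$$
Now apply (1).

For the hardness, let $\ell$ be the least integer with $2^{-c\ell}\le1/(256K^{13})$. Then $6^\ell\le K^{c'}$ for an absolute integer constant $c'$. Take $s=K-2c'-8$, $\lambda=1-1/s$ and $u=1$.

For large $m$ the first condition in (3) holds because $\lambda^3\ge1/8$. The second holds because its right side is at most $7776\,K^{2c'+7}s!$, whereas
$$m\ge K!\ge(K/2)^{2c'+8}s!.$$

Mark each file on its own disk. Then $\sum_jN_j=d\ge m-6^\ell\ge\lambda m$ for every query, so $p=1$. For a far graph, Lemma 3 gives $\mathbf E\max_jN_j\ge s-3$. Since $S=\max_jN_j-1$, the cost is at least $(1+\gamma)(s-4)$. Lemma 2 covers the 3-colorable case. □

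The upper bound treats each query separately, so it allows the sizes to vary from query to query. Taking $\gamma=0$ gives the following.

**Corollary 1.** *Consider assigning jobs to $m$ identical machines so as to minimize the expected makespan, where the joint distribution of the job sizes is an explicit list of scenarios. A uniformly random assignment has ratio at most $K(m)+1$. For every large fixed $m$, ratio $K(m)-O(1)$ is NP-hard, even for sizes in $\{0,1\}$.*

## 5 An Algorithm for Narrow Queries

The hard queries above have almost $m$ files. We now show how to beat full striping when queries are narrow.

In this section and the next, the disks are identical and we multiply all times by $m$. The *density* of file $i$ is $f_i(j)=mr_{ij}/r_i$. It is a nonnegative function whose average over the disks is 1, and now $T_j(q)=\sum_{i\in q}r_if_i(j)$.

The algorithm uses a semidefinite relaxation to divide the files into two kinds. A file that the relaxation concentrates on few disks has to be small compared with the cost of its queries, so we can afford to stripe it. The other files are separated from one another by Gaussian rounding. Pseudo-code is given in the Appendix.

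**Theorem 3.** *For every $0<\varepsilon<1$ there is $d_0$ such that the following holds for all $d\ge d_0$, all $m$ and all $\gamma\ge0$. On instances of width at most $d$ with identical disks of capacity $L$ and $\sum_ir_i\le(1-\varepsilon)mL$, a randomized polynomial-time algorithm has expected ratio at most $(1+\varepsilon)R(d,m,\gamma)$.*

*Proof.* If $d\ln d\ge2\ln\kappa$, use full striping, which has ratio at most $1+\gamma$ by (1). Otherwise $d\le\ln\kappa$, so $\kappa$ is large and $\gamma\ge1$. Let $\delta=\varepsilon/20$. All inequalities below hold once $d_0$ is large in terms of $\varepsilon$.

*The relaxation.* Introduce a vector $x_i$ for each file, and write $k_i=1+\|x_i\|^2$ and $c_{ii'}=1+\langle x_i,x_{i'}\rangle$. Minimize $\sum_q\phi(q)t_q$ subject to
$$t_q\ge r_ik_i\quad(i\in q),\qquad t_q\ge\tfrac\gamma2\min\{r_i,r_{i'}\}\,c_{ii'}\quad(i\ne i'\in q).$$
To see that this is a relaxation, take $x_i=f_i-1$ and $t_q=P(q)$, with the inner product $\operatorname{avg}_jx(j)x'(j)$. Then $k_i=\operatorname{avg}_jf_i(j)^2\le\max_jf_i(j)$, which gives the first constraint. The second follows from
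$$c_{ii'}=\operatorname{avg}_jf_i(j)f_{i'}(j)\le2\max_j\min\{f_i(j),f_{i'}(j)\},\tag{4}$$
which holds because $ab\le(a+b)\min\{a,b\}$ for $a,b\ge0$. Solve the program to within a factor $1+\delta$.

*The classes.* Put
$$k_0=\frac{2(1-\delta)^3\ln\kappa}{\ln d},\qquad\tau=\sqrt{2(1-\delta)\ln\kappa},$$
and let $p$ be the probability that a standard Gaussian exceeds $\tau$. Then $k_0\le\ln\kappa$ and $1/p\le\kappa^{1-\delta/2}$. Let $J$ be the least integer with $(1-p)^J\le\delta/k_0$. We have $J\le\varepsilon\kappa/2\le\varepsilon m/2$.

Stripe every file with $k_i>k_0$ over all disks. For each other file, form the unit vector $u_i=(x_i\oplus e_i)/\sqrt{k_i}$, where the $e_i$ are new orthonormal vectors. Draw independent standard Gaussian vectors $g_0,\dots,g_{J-1}$. Put file $i$ in the first class $h$ with $\langle g_h,u_i\rangle>\tau$. If there is no such class, stripe the file over all disks.

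*The disks.* Let $Z$ be the total size of the striped files, and $Z_h$ the total size of class $h$. Let $\omega_h=\frac p2(1-p)^{h/2}$, so that $\sum_h\omega_h\le1$. Give class $h$ its own set of
$$m_h=\Big\lceil\frac{Z_h}{L-Z/m}+\frac{\varepsilon m\,\omega_h}2\Big\rceil$$
disks, and spread each of its files evenly over them.

The first terms sum to $m(\sum_ir_i-Z)/(mL-Z)\le(1-\varepsilon)m$. Hence $\sum_hm_h\le m$. The capacities are respected, since $Z/m+Z_h/m_h\le L$. A file of class $h$ has density at most $D_h=2/(\varepsilon\omega_h)$, and
$$D:=\max_hD_h\le\frac{4\sqrt{k_0/\delta}}{\varepsilon p}.$$

*The cost.* Fix a query $q$. In each class, charge every file except the largest to its pair with the largest. This gives
$$P(q)\le D\max_{i\in q}r_i+(1+\gamma)\Big(\sum_{i\in q\text{ striped}}r_i+\sum_hD_h\sum_{\{i,i'\}\subseteq q\text{ in class }h}\min\{r_i,r_{i'}\}\Big).$$

Write $W=(1+\gamma)\,d\,t_q/k_0$. A file with $k_i>k_0$ has $r_i\le t_q/k_0$, so these files contribute at most $W$. Any other file has $r_i\le t_q$ and is striped with probability at most $\delta/k_0$. These files contribute at most $\delta W$ in expectation.

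Now take a pair $i,i'\in q$ with $k_i,k_{i'}\le k_0$. Let $p_2$ be the probability that both pass the threshold in a given round. Both join class $h$ with probability at most $(1-p)^hp_2$. So the pair contributes in expectation at most
$$(1+\gamma)\min\{r_i,r_{i'}\}\sum_hD_h(1-p)^hp_2\le(1+\gamma)\min\{r_i,r_{i'}\}\,\frac{8p_2}{\varepsilon p^2}.\tag{5}$$

Suppose first that $c_{ii'}>\delta$. Then $\min\{r_i,r_{i'}\}\le2t_q/(\gamma\delta)$. Since $p_2\le p$, the bound (5) is at most $32t_q/(\varepsilon\delta p)$. All such pairs, together with the term $D\max_{i\in q} r_i$, contribute at most $\kappa^{1-\delta/4}t_q\le\delta W$.

Suppose next that $c_{ii'}\le\delta$, and let $k=\sqrt{k_ik_{i'}}\le k_0$. Then $\langle u_i,u_{i'}\rangle=-\rho$ with $\rho\ge(1-\delta)/k$. If both projections exceed $\tau$, then the component of the second that is independent of the first exceeds $(1+\rho)\tau$. Shifting the Gaussian density by $\rho\tau$ gives
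$$p_2\le p^2e^{-\rho\tau^2}\le p^2d^{-(1+\delta)k_0/k}.$$
Also $\min\{r_i,r_{i'}\}\le\sqrt{r_ir_{i'}}\le t_q/k$. The function $y\mapsto y\,d^{-(1+\delta)y}$ decreases for $y\ge1$, so (5) is at most $8(1+\gamma)t_qd^{-1-\delta}/(\varepsilon k_0)$. There are at most $d^2/2$ pairs, so they contribute at most $4d^{-\delta}W/\varepsilon\le\delta W$.

Altogether,
$$\mathbf EP(q)\le(1+3\delta)W=(1+3\delta)(1-\delta)^{-3}R\,t_q .$$
The theorem follows, since $(1+\delta)(1+3\delta)(1-\delta)^{-3}\le1+\varepsilon$. □

## 6 A Matching Lower Bound for Bounded Width

We first analyze a workload whose files are points of Gaussian space, and then transfer the bound to finite instances.

Jointly Gaussian standard vectors $X,Y$ have *correlation* $\rho$ if $\mathbf EXY^{\mathsf T}=\rho I$. Let $\xi,\xi'$ be identically distributed random seeds, independent of each other and of $(X,Y)$. We use two known facts.

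**(G1)** If the correlation is $-\rho$ with $0\le\rho<1$, and $g$ takes values in $[0,1]$ and has mean $\mu$, then
$$\mu^{2/(1-\rho)}\le\mathbf E\,g(X,\xi)g(Y,\xi')\le\mu^2+\rho^2\mu.$$
The lower bound follows from Borell's reverse hypercontractive inequality [5]. The upper bound follows from the Hermite expansion, in which the terms of odd degree are nonpositive.

**(G2)** If the correlation is $\rho$ and $\chi$ is a finite-valued function of $(X,\xi)$, then the mutual information satisfies $I(\chi;Y)\le\rho^2I(\chi;X)$. This is the entropy decay given by the logarithmic Sobolev inequality of Gross [13].

Let $k\ge d$, and let $X_1,\dots,X_d$ be jointly Gaussian standard vectors with pairwise correlation $-1/(k-1)$. Let $Z_i=(X_i,\xi_i)$, with independent identically distributed seeds. A *Gaussian layout* is a measurable map $f$ from such pairs to densities on $m$ disks. The query consists of $d$ unit files with densities $f_i=f(Z_i)$. The *mass* of a set $I$ of values is $\mathbf E\operatorname{avg}_jf_1(j)\mathbf 1[f_1(j)\in I]$.

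**Lemma 4.** *Let $0<\varepsilon<1/8$, and let $d$ be sufficiently large in terms of $\varepsilon$. Suppose that $H\ge1$ satisfies $H^{2/(k-2)}\le d^{1-\varepsilon}$, and that the values above $H$ have mass at most $\varepsilon$. Then $\mathbf ES\ge(1-4\varepsilon)d$.*

*Proof.* Suppose that $\mathbf ES<(1-4\varepsilon)d$. As in Theorem 1, $S_j$ is at least the sum of those $f_i(j)$ that are at most $\varepsilon d$, minus $\varepsilon d$. So the values in $[0,\varepsilon d]$ have mass less than $1-3\varepsilon$. Put $D=20d/\varepsilon$. Then one of the intervals $(\varepsilon d,D]$ and $(D,H]$ has mass at least $\varepsilon$.

*Case 1: the interval $(\varepsilon d,D]$ has mass at least $\varepsilon$.* Let $A_i=\{j:f_i(j)>\varepsilon d\}$ and $\mu=|A_1|/m$. Then $d\mu\le1/\varepsilon$ and $\mathbf E\mu\ge\varepsilon/D$. Independent uniform disks $J_1,\dots,J_d$ meet $A_1$ with probability at least
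$$\tfrac12\,\mathbf E\min\{1,d\mu\}\ge\tfrac\varepsilon2\,d\,\mathbf E\mu\ge\varepsilon^3/40=:a.$$
Fix disks that achieve this probability. Let the *color* $\chi_i$ be the least $h$ with $J_h\in A_i$, or 0 if there is none.

We show that the first $n=\lceil d/\ln d\rceil$ colors are almost independent. The vector $X_{i+1}$ depends on $X_1,\dots,X_i$ only through their sum. Its squared correlation with the normalized sum is $i/((k-1)(k-i))$. By (G2) and the chain rule, the relative entropy of $(\chi_1,\dots,\chi_n)$ from the product of its marginals is at most
$$\frac{n^2\ln(d+1)}{(k-1)(k-n)}=O(1/\ln d).$$
By Pinsker's inequality, the total variation distance tends to 0.

Apply Lemma 1 to $n$ independent colors. Use the $d$ nonzero colors as coordinates, with $z=1$, $\lambda=an/d$ and $s=\lceil3/\varepsilon\rceil+1$. The expected count of color $h$ is at most
$$\mathbf E|\{i:J_h\in A_i\}|\le1+\mathbf ES/(\varepsilon d)\le s^2 .$$
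So each color has probability at most $s^2/n\le\lambda/s^2$, and the hypotheses hold. The failure probability is $O((\ln d)^{s+1}/d)$.

Therefore, with probability at least $1/2$, some $s$ of the actual files share a nonzero color. In that event $S\ge(s-1)\varepsilon d\ge3d$. This contradicts $\mathbf ES<d$.

*Case 2: the interval $(D,H]$ has mass at least $\varepsilon$.* The *levels* are $t=D,2D,4D,\dots$. Two files *clash at level $t$* if both have density at least $t$ on some disk. Let $P_t$ be the probability that some two files of the query clash at level $t$. Since $P_t\le\Pr[S\ge t]$, we have
$$P_t\le d/t\le1/2\qquad\text{and}\qquad\sum_tt\,P_t\le2\,\mathbf ES\le2d.\tag{6}$$

Let $\Delta_t(Z_1)$ be the conditional probability, given $Z_1$, that files 1 and 2 clash at level $t$. Call file $i$ *exposed* if $\Delta_t(Z_i)\ge1/d$ for some $t$.

We first show that few files are exposed. Condition on $Z_1$, and let $V$ count the files that clash with file 1 at level $t$. After centering and scaling, the vectors $X_2,\dots,X_d$ have pairwise correlation $-1/(k-2)$. So (G1) gives
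$$\mathbf EV^2\le(d-1)\Delta_t+(d-1)^2\Big(\Delta_t^2+\frac{\Delta_t}{(k-2)^2}\Big)\le2\,\mathbf EV+(\mathbf EV)^2.$$
If $\Delta_t\ge1/d$, then $\mathbf EV\ge1/2$, and $\Pr[V>0]\ge(\mathbf EV)^2/\mathbf EV^2\ge1/5$. Hence a file is exposed with probability at most $5\sum_tP_t\le10d/D=\varepsilon/2$.

Next let $p_t$ be the probability that files 1 and 2 are both unexposed and clash at level $t$. Let $V_t$ count the pairs with this property, so that $\mathbf EV_t=\binom d2p_t$. We bound the probability that two different pairs are both counted.

- If the pairs share a file, condition on that file. It has to be unexposed, so (G1) gives probability at most $(1/d+1/(k-2)^2)p_t\le2p_t/d$.
- Suppose the pairs are disjoint, say $\{1,2\}$ and $\{3,4\}$. The normalized sums $X_1+X_2$ and $X_3+X_4$ have correlation $-2/(k-2)$. The differences $X_1-X_2$ and $X_3-X_4$ are independent of each other and of both sums, so they can be treated as seeds. By (G1), the probability is at most $p_t^2+4p_t/(k-2)^2$.

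Summing gives $\mathbf EV_t^2\le7\,\mathbf EV_t+(\mathbf EV_t)^2$, and so $P_t\ge\mathbf EV_t/(7+\mathbf EV_t)$. Since $P_t\le1/2$, this implies $\mathbf EV_t\le14P_t$. By (6),
$$\sum_tt\,p_t\le\frac{56}{d-1}.$$

Let $g_j(Z_i)=f_i(j)$ if file $i$ is unexposed and $D<f_i(j)\le H$, and let $g_j(Z_i)=0$ otherwise. Then $\operatorname{avg}_j\mathbf Eg_j\ge\varepsilon/2$. If $\max_j\min\{g_j(Z_1),g_j(Z_2)\}$ is nonzero, then it lies in $[t,2t)$ for a level $t$ at which the two unexposed files clash. So, as in (4),
$$\operatorname{avg}_j\mathbf E\,g_j(Z_1)g_j(Z_2)\le4\sum_tt\,p_t\le\frac{224}{d-1}.$$

On the other hand, apply the lower bound in (G1) to $g_j/H$, and then Jensen's inequality over $j$. The same average is at least
$$H^2\Big(\frac\varepsilon{2H}\Big)^{2+2/(k-2)}\ge(\varepsilon/2)^3d^{-1+\varepsilon}.$$
For large $d$ this is a contradiction. □

The transfer to finite instances follows the standard method [18, 25]. A *unique game* is a distribution over constraints $(w,v,\pi)$ of a bipartite graph, where $\pi$ is a permutation of an alphabet $\Sigma$. A labeling satisfies the constraint if $\pi$ maps the label of $v$ to that of $w$. The value of the game is the largest probability of satisfying a constraint. The Unique Games Conjecture states that for every $\zeta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

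We also use the invariance principle of Mossel [21], in the form proved by Isaksson and Mossel [15, Section 3]. Recall that the influence of coordinate $b$ on a function $F$ on a product space is $\mathrm{Inf}_bF=\mathbf E\operatorname{Var}_{x_b}F$. For a vector-valued function we sum over its components.

**(Inv)** Fix a finite probability space $\Omega$, an orthonormal basis of functions on $\Omega$ that contains the constant 1, a Lipschitz function $\Psi$ on $\mathbb R^n$, and $0<\eta<1$. There is $\tau>0$ with the following property. Let $F$ be a function from any power of $\Omega$ to $[0,1]^n$, written as a multilinear polynomial in the basis. Suppose that each component has all influences at most $\tau$, and has variance at most $(1-\eta)^{2r}$ above degree $r$, for every $r$. Then replacing the nonconstant basis functions by independent standard Gaussians changes $\mathbf E\Psi(F)$ by at most 1.

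**Theorem 4.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$ there is $d_0$ such that, for all fixed $d,m\ge d_0$ and $\gamma\ge0$, it is NP-hard to approximate instances of width at most $d$ within a factor $(1-\varepsilon)R(d,m,\gamma)$. This holds for unit files and identical disks of unlimited capacity.*

*Proof.* We take $\varepsilon<1/8$ and prove a gap of $(1-O(\varepsilon))R$. We may assume $d\le\sqrt m$, because for large $m$ we already have $R=1+\gamma$ at width $\lfloor\sqrt m\rfloor$. Put
$$k=2+\Big\lceil\max\Big\{d,\frac{2\ln\kappa}{(1-2\varepsilon)\ln d}\Big\}\Big\rceil,\qquad H=\min\{m,(1+\gamma)d/\varepsilon\}.$$
Then $k\le\varepsilon m$ and $H\le\kappa d/\varepsilon$. Consequently $H^{2/(k-2)}\le d^{1-2\varepsilon}(d/\varepsilon)^{2/d}\le d^{1-\varepsilon}$.

Every Gaussian layout has expected cost at least $(1-4\varepsilon)(1+\gamma)d$. Indeed, if its cost is at most $(1+\gamma)d$, then $\mathbf E\max_jf_1(j)\le(1+\gamma)d$. Densities never exceed $m$, so by Markov's inequality the values above $H$ have mass at most $\varepsilon$. Lemma 4 and (1) then give the bound.

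*The instance.* No query of $d$ unit files costs more than $B=(1+\gamma)dm$. Let $\eta=1/(2dB)$. The constant $\zeta\le\eta$ will be chosen last. Given a unique game, create a unit file $(v,x)$ for each $v$ and each $x\in[k]^\Sigma$. Draw a query as follows.

1. Choose $w$ from its marginal distribution, and then $d$ independent constraints $(w,v_i,\pi_i)$ conditioned on $w$.
2. Choose $x^1,\dots,x^d\in[k]^\Sigma$ by taking, independently in each coordinate, a uniform $d$-tuple of distinct elements of $[k]$.
3. Resample each entry uniformly and independently with probability $\eta$, obtaining $\tilde x^1,\dots,\tilde x^d$.
4. Output the files $(v_i,\tilde x^i\circ\pi_i)$.

Two of these files coincide with probability at most $d^2(1-\eta/2)^{|\Sigma|}$. Every game has value at least $1/|\Sigma|$, so we may assume $|\Sigma|\ge1/\zeta$. For small $\zeta$, treating the $d$ files as distinct therefore changes the cost by at most 1.

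*Completeness.* Take a labeling of value at least $1-\zeta$, and form $k$ disjoint groups of $\lfloor m/k\rfloor$ disks. Spread file $(v,x)$ evenly over group $x(a)$, where $a$ is the label of $v$. With probability at least $1-d\zeta-d\eta$, the files of a query receive different groups. The cost is thus at most $k/(1-\varepsilon)+1$.

*Soundness.* Suppose that the game has value at most $\zeta$, and take any assignment. Fix a finite set $\mathcal N$ of densities, depending only on $d,m,\gamma$, such that rounding all densities to $\mathcal N$ changes the cost of each query by at most 1.

Let $F_v(x)$ be the distribution on $\mathcal N$ of the rounded density of $(v,\tilde x)$, where $\tilde x$ is obtained from $x$ as in step 3. Let $F_w(x)$ be the average of $F_v(x\circ\pi)$ over the constraints at $w$. Given $w$ and $x^1,\dots,x^d$, the $d$ densities are independent with distributions $F_w(x^i)$. So the expected cost is
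$$\Psi(F_w(x^1),\dots,F_w(x^d))$$
for a fixed multilinear function $\Psi$ of $d$ probability vectors. Extend $\Psi$ to a Lipschitz function on all of $(\mathbb R^{\mathcal N})^d$ by first projecting each argument onto the simplex.

Let $\Omega$ be the uniform space of $d$-tuples of distinct elements of $[k]$, and take $\tau$ from (Inv). Step 3 supplies the required decay of variance. Let $\psi_1,\dots,\psi_{k-1}$ be an orthonormal basis of the mean-zero functions on $[k]$. For two different positions $y,y'$ of a tuple in $\Omega$,
$$\mathbf E\,\psi_a(y)\psi_{a'}(y')=-\frac{\mathbf 1[a=a']}{k-1}.$$
Hence the substitution in (Inv) turns $F_w(x^1),\dots,F_w(x^d)$ into one polynomial evaluated at vectors $X_1,\dots,X_d$ of correlation $-1/(k-1)$. Projecting its value onto the simplex and sampling a density defines a Gaussian layout. So if all influences of $F_w$ are at most $\tau$, the expected cost given $w$ is at least $(1-4\varepsilon)(1+\gamma)d-1$.

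It remains to bound the probability $\nu$ that $F_w$ has a coordinate $b$ of influence greater than $\tau$. Label each such $w$ by $b$. Influences are convex and at most 1, so at least a $\tau/2$ fraction of the constraints at $w$ have $\mathrm{Inf}_{\pi^{-1}(b)}F_v\ge\tau/2$.

Because of step 3, the influences of $F_v$ sum to at most $\max_rr(1-\eta)^{2r}\le1/\eta$. Label $v$ by a random coordinate of influence at least $\tau/2$, of which there are at most $2/(\eta\tau)$. This labeling satisfies a constraint with probability at least $\nu\eta\tau^2/4$. Choosing $\zeta\le\varepsilon\eta\tau^2/4$ forces $\nu\le\varepsilon$.

Every assignment therefore costs at least $(1-O(\varepsilon))(1+\gamma)d$. The gap between the two cases is at least $(1-O(\varepsilon))(1+\gamma)d/k$, which is at least $(1-O(\varepsilon))R$. □

## 7 Related Work

The model and the transfer-time linear program are due to [1, 2]. The hardness proof of [1] also starts from Petrank's theorem, with one two-object query per edge. To our knowledge, the approximability of wider queries has not been studied before.

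Declustering has been analyzed for range queries by discrepancy methods [8], and treated heuristically for general workloads [20]. The maximum load of hashing is classical [12]. Feuerstein et al. [11] introduced the average-makespan objective over explicit scenarios. For two machines they gave a $3/2$-approximation, NP-hardness within $1.0196$, and Unique Games hardness within $1.0404$. We know of no published lower bound for this objective that grows with $m$. For independent job sizes, Kleinberg, Rabani and Tardos [19] gave a constant-factor approximation. Corollary 1 shows that no such algorithm exists for correlated sizes unless P = NP.

Superconstant hardness is known for the *maximum* over scenarios, which is a case of vector scheduling [7, 27]. Strong hardness is also known for coloring rainbow-colorable hypergraphs [14]. Our bounds require a typical query to be bad, rather than a single one. The pairwise-independence method of Austrin and Håstad [3] suggests another route, through Unique Games, to the order of magnitude in Theorem 2.

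The independent bundles of Section 3 are a form of Feige's partition systems [9]. The Poisson-like behavior of such systems has been used for concave coverage problems [4]. Feige, Halldórsson, Kortsarz and Srinivasan [10] used many disjoint winning labelings to prove hardness of the domatic number. What Lemmas 1 and 3 add is control of the most loaded disk, under arbitrary markings and with only polynomial loss.

The threshold rounding in Section 5 is that of Karger, Motwani and Sudan [16]. Nakajima and Živný [22] study the related trade-off between the number of colors and the fraction of monochromatic edges in graphs. The reduction in Theorem 4 follows [18, 25]. The new steps in these two sections are the division into striped and separated files, and the analysis across density levels in Lemma 4.

## Appendix: Pseudo-Code for the Algorithm of Section 5

**Algorithm 1** STRIPE-OR-SEPARATE

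1. If $d\ln d\ge2\ln\kappa$, return full striping.
2. Solve the semidefinite program, and compute $k_0$, $\tau$, $p$ and $J$.
3. For $h=0,\dots,J-1$, draw a standard Gaussian vector $g_h$. Let class $h$ consist of the files not yet in a class that have $k_i\le k_0$ and $\langle g_h,u_i\rangle>\tau$.
4. Stripe every file that is in no class over all $m$ disks.
5. Choose disjoint sets of $m_0,\dots,m_{J-1}$ disks, and spread each file of class $h$ evenly over the $h$-th set.
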